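# SHARP CONVERGENCE RATES OF THE CONDITIONAL GRADIENT METHOD FOR LINEAR TIME-LAG SYSTEMS WITH INTERIOR OPTIMAL CONTROLS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the conditional gradient method, with exact or Armijo line search, for convex optimal control of linear time-lag systems. The control weight is positive definite, the control set is a polytope, and the optimal control stays away from its boundary. For piecewise analytic data and initial control, the cost error after $k$ iterations is shown to be $O(k^{-3})$, in place of the classical $O(k^{-1})$. The exponent 3 is attained in every such problem. For box constraints, a diagonal weight and commensurate delays, either convergence is geometric or the error has exact order $k^{-(2p+1)}$ for an integer $p\ge1$. A lower bound on the step length is shown to give geometric convergence from every initial control.

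## 1. Introduction

In [12], Teo, Wong and Wu applied the feasible directions algorithm of [10] and [11] to linear time-lag systems. They proved that the computed controls have weak* accumulation points, all of which satisfy a necessary condition for optimality. No rate was given. In their numerical example the optimal control lies strictly inside the control bounds, and yet convergence is slow. When the terminal constraints are slack, their algorithm reduces to the conditional gradient method. This raises the following question.

*How fast does this method converge when the optimal control takes its values in the interior of the control set?*

The general bound on the cost error is $O(1/k)$; see Dunn [4], [5]. It is nearly attained at certain boundary solutions [3]. The faster rates of Dunn and of Kunisch and Walter [8] rest on growth of the linearized cost. For a smooth cost this requires a nonzero gradient at the solution, as does the recent $o(1/k)$ theorem of Pokutta [9]. In our situation the gradient vanishes.

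In finite dimensions an interior solution gives geometric convergence, by a theorem of Guélat and Marcotte [7]. That theorem does not apply here, because the cost is strongly convex in $L_2$, where the admissible set has empty interior. On a grid of $N$ cells it guarantees only a factor $1-c/N$ per iteration.

The aim of this paper is to answer the question for convex problems with a positive definite control weight and a polytope of control values. The step may be chosen by any sufficient decrease rule (Definition 2.1). We prove the following.

(a) For piecewise analytic data and initial control, the cost error is $O(k^{-3})$ and the control error in $L_\infty$ is $O(k^{-1})$ (Theorem 4.2).

(b) In every such problem both orders are attained, and they persist under small Lipschitz perturbations of the initial control. For less regular initial controls, every cost exponent greater than 1 occurs (Theorem 5.2).

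(c) If, in addition to the assumptions of (a), the polytope is a box, the weight is diagonal and the delays are commensurate, the only possibilities are geometric convergence and the exact orders $k^{-3},k^{-5},k^{-7},\dots$ (Theorem 5.1).

(d) The same search directions give geometric convergence from every initial control if the step is kept above a small multiple of the $L_\infty$ norm of the gradient (Theorem 6.1).

The exponent 3 has a simple heuristic explanation. A line search takes steps of the size of the mean error, but a peak of height $r$ in the error is removed only by steps of total length comparable to $r$. A Lipschitz peak has mean about $r^2$. Hence $r_{k+1}\approx r_k-r_k^2$, and the cost error is about $r_k^3\approx k^{-3}$. The difficulty is that every iteration adds discontinuities to the control, and that the dynamics couple different times. Section 4 shows that, unless convergence is geometric, a peak present after finitely many iterations survives for ever.

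Saturated optimal controls and active terminal constraints are not treated.

## 2. The problem statement

Consider the system

$$\dot x(t)=\sum_{j=0}^s\{A_j(t)x(t-h_j)+B_j(t)u(t-h_j)\},\qquad t\in(0,T],\tag{1}$$

where $x\in R^n$, $u\in R^m$ and $0=h_0<\dots<h_s<T$. The vector $x(0)$ is given, as are piecewise continuous initial functions for $x$ and $u$ on $[-h_s,0)$. Let $U=\{u:E_i^Tu\le b_i\text{ for all }i\}$ be a compact polytope, with each $E_i\neq0$. Let $\mathcal U$ be the set of measurable functions from $[0,T]$ into $U$. The problem is to minimize

$$J(u)=g(x(T))+\int_0^T\{f(t,x(t))+u^T(t)M(t)u(t)\}\,dt$$

over $\mathcal U$. We assume throughout:

**(A1)** $A_j$, $B_j$ and $M$ are continuous on $[0,T]$, and $M(t)$ is symmetric and positive definite.

**(A2)** $g$ and $f(t,\cdot)$ are convex and of class $C^2$, and $f,f_x,f_{xx}$ are continuous in $(t,x)$.

Then $J$ is strongly convex on $L_2$ and has a unique minimizer $u^*$ in $\mathcal U$.

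**(A3)** A ball of fixed positive radius about $u^*(t)$ lies in $U$ for almost all $t$.

A function is *piecewise analytic* if its interval of definition has a finite partition such that, inside each piece, it agrees with a function analytic near the closure of that piece. The next assumption is used only where stated.

**(A4)** $A_j$, $B_j$, $M$ and $f$ are real analytic, and the initial functions are piecewise analytic.

The gradient of $J$ is

$$G(u)(t)=2M(t)u(t)+\sum_jB_j^T(t+h_j)\lambda(t+h_j),\tag{2}$$

where

$$\dot\lambda(t)=-\sum_jA_j^T(t+h_j)\lambda(t+h_j)-\nabla_xf(t,x(t)),\qquad\lambda(T)=\nabla g(x(T)),$$

and terms with $t+h_j>T$ are omitted.

Fix an ordering of the vertices of $U$. Given $u^k\in\mathcal U$, let $v^k(t)$ be the first vertex minimizing $G(u^k)(t)\cdot v$, and put

$$\psi_k=\langle G(u^k),u^k-v^k\rangle,\qquad u^{k+1}=u^k+\gamma_k(v^k-u^k).\tag{3}$$

Here $\langle\cdot,\cdot\rangle$ is the inner product of $L_2$. If $u^k=u^*$, we take $\gamma_k=0$.

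**DEFINITION 2.1.** Fix $\alpha>0$. A sequence (3) is a *descent sequence* if, for all $k$,

$$\alpha\psi_k\le\gamma_k\le1,\qquad J(u^{k+1})\le J(u^k)-\alpha\gamma_k\psi_k.\tag{4}$$

It *converges geometrically* if $\|u^k-u^*\|_\infty=O(\vartheta^k)$ for some $\vartheta<1$. This includes finite termination.

We write $e_k=J(u^k)-J(u^*)$. The letters $c,C$ denote positive constants depending only on the problem and on $\alpha$, and $a\asymp b$ means $cb\le a\le Cb$. The constants in $O(\cdot)$ and in the two-sided order symbol $\Theta(\cdot)$ may also depend on the sequence. Pointwise statements hold almost everywhere, and $|S|$ is the measure of a set $S$.

**REMARK 2.1.** Suppose that terminal inequality constraints are added as in [12], and that they hold with a fixed positive slack at all late iterates. An iteration of Algorithm 6.1 of [12] in which such a constraint is $\varepsilon$-active lowers the cost by a fixed amount, so there are only finitely many. The feasibility test then accepts all steps below a fixed threshold. Thus, if its subproblem is solved exactly, with ties broken as above, that algorithm generates a descent sequence from some index on.

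## 3. Preparatory results

Put

$$w=M^{1/2}(u-u^*),\qquad P(t)=M^{1/2}(t)(u^*(t)-U),\qquad z^k=M^{1/2}(u^*-v^k).$$

By (A3), there are $0<\delta\le\Delta$ such that $P(t)$ contains the ball of radius $\delta$ about the origin and lies in the ball of radius $\Delta$. Hence $|w^k(t)|\le\Delta$ and $\delta\le|z^k(t)|\le\Delta$. The iteration becomes

$$w^{k+1}=(1-\gamma_k)w^k-\gamma_kz^k.$$

Let $a_k=\|w^k\|_1$ and $R_k=\|w^k\|_\infty$.

By variation of constants, $x(u)(t)-x(u^*)(t)=\int_0^TY(t,\tau)w(\tau)\,d\tau$ with a bounded kernel $Y$. The Hessian of $J$ with respect to $w$ is therefore $2(I+K_w)$, where $K_w$ has the kernel

$$\tfrac12Y(T,\tau)^Tg_{xx}Y(T,\tau')+\tfrac12\int_0^TY(t,\tau)^Tf_{xx}Y(t,\tau')\,dt.$$

The operator $K_w$ is symmetric and positive semidefinite. Its kernel is bounded uniformly over $\mathcal U$, and tends uniformly to that of $K_0$ as $\|w\|_1\to0$.

By (A3), $G(u^*)=0$. The gradient with respect to $w$ at $w^k$ is thus $2(w^k+q^k)$, where

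$$q^k=\bar Kw^k,\qquad\bar K=\int_0^1K_{\theta w^k}\,d\theta.$$

Consequently $z^k(t)$ maximizes $z\cdot(w^k(t)+q^k(t))$ over $P(t)$.

**LEMMA 3.1.** *For any $u^k\in\mathcal U$,*

(i) $e_k\asymp\|w^k\|_2^2$ *and* $\|q^k\|_\infty\le Ca_k$;

(ii) $\|G(u^k)\|_\infty\asymp R_k$ *and* $\psi_k\asymp a_k$;

(iii) $z^k(t)\cdot w^k(t)\ge\delta|w^k(t)|-Ca_k$.

**PROOF.** Part (i) follows from the properties of $K_w$.

The operator $I+\bar K$ is invertible on $L_2$. If $y=(I+\bar K)w$ is bounded, then $\|w\|_2\le\|y\|_2$, so

$$\|w\|_\infty\le\|y\|_\infty+C\|w\|_1\le C\|y\|_\infty.$$

Thus the inverse is bounded in the $L_\infty$ norm and, by symmetry and duality, in the $L_1$ norm. This gives the first half of (ii) and $\|w^k+q^k\|_1\asymp a_k$. The second half follows from $\psi_k=2\langle w^k+q^k,w^k+z^k\rangle$, since

$$\langle w^k+q^k,w^k\rangle\ge0,\qquad z^k\cdot(w^k+q^k)\ge\delta|w^k+q^k|.$$

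The last inequality and (i) also give (iii). ∎

**LEMMA 3.2.** *Exact line search on $[0,1]$ and Armijo's rule satisfy* (4) *for some $\alpha>0$. Any step satisfying* (4) *has $\gamma_k\asymp a_k$.*

**PROOF.** Let $d=\|w^k+z^k\|_2^2$. Along the search segment, $J$ has initial slope $-\psi_k$ and second derivative between $2d$ and $Ld$, for a constant $L$. Put $\bar\gamma=\min\{1,\psi_k/(Ld)\}\ge c\psi_k$.

Armijo's test holds for all steps below a fixed multiple of $\bar\gamma$, which gives (4). The exact step lies between $\bar\gamma$ and $L\bar\gamma/2$ and lowers $J$ by at least $\bar\gamma\psi_k/2$, which again gives (4).

Now assume (4). Then $\gamma_k\ge ca_k$. Since $J$ does not increase, $\gamma_kd\le\psi_k$. If $a_k\le\delta T/2$, then $d\ge c$ because $|z^k|\ge\delta$, and so $\gamma_k\le Ca_k$. Otherwise $\gamma_k\le1\le Ca_k$. ∎

**LEMMA 3.3.** *There is a constant $N$ such that $V_k=(R_k^2+Ne_k)^{1/2}$ satisfies $V_k\asymp R_k$ and, for any $\gamma_k\in[0,1]$,*

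$$V_{k+1}^2\le V_k^2-2\delta\gamma_kR_k+C\gamma_k^2.\tag{5}$$

*If $\gamma_k$ satisfies* (4)*, the last term may be omitted.*

**PROOF.** By Lemma 3.1(iii),

$$|w^{k+1}|^2\le|w^k|^2-2\delta\gamma_k|w^k|+C\gamma_k(a_k+\gamma_k).$$

A convex function on an interval is largest at an endpoint. Hence

$$y^2-2by\le(\beta-b)^2\qquad\text{for }0\le y\le\beta.\tag{6}$$

It follows that $R_{k+1}^2\le R_k^2-2\delta\gamma_kR_k+C\gamma_k(a_k+\gamma_k)$.

For any step, $e_{k+1}\le e_k-c\gamma_ka_k+C\gamma_k^2$. Under (4), Lemma 3.2 gives $e_{k+1}\le e_k-c\gamma_k(a_k+\gamma_k)$. Both inequalities of the lemma follow for large $N$. Finally, $e_k\le CR_k^2$, so $V_k\asymp R_k$. ∎

**COROLLARY 3.1.** *For a descent sequence, $R_k\to0$ and*

$$\sup_{i\ge k}R_i+\sum_{i\ge k}\gamma_i\le CR_k,\qquad ke_{2k}\le CR_k^2.\tag{7}$$

*In particular, $e_k=o(1/k)$.*

**PROOF.** Lemma 3.3 gives $V_{k+1}\le V_k-c\gamma_k$, which proves the first bound. Hence $w^k$ converges in $L_\infty$. Its limit is zero since $a_k\asymp\gamma_k\to0$. For $i\ge k$ we have $e_i\le CR_ia_i\le CR_k\gamma_i$. Summing, and using that $e_i$ decreases, we obtain the second bound. ∎

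We next remove the factor $1-\gamma_k$ from the iteration. Let $\varepsilon_0$ be a sufficiently small constant, and choose $k_0$ with $R_{k_0}\le\varepsilon_0$. For $k\ge k_0$, put $\Pi_k=\prod_{i=k_0}^{k-1}(1-\gamma_i)$. By (7), $\Pi_k\in[\frac12,1]$. Define

$$W_k=\frac{w^k}{\Pi_k},\qquad\tilde q_k=\frac{q^k}{\Pi_k},\qquad\sigma_k=\frac{\gamma_k}{\Pi_{k+1}},\qquad r_k=\sum_{i\ge k}\sigma_i.$$

Until the end of Section 5, all iteration indices are at least $k_0$. The vector $z^k(t)$ maximizes $z\cdot(W_k(t)+\tilde q_k(t))$ over $P(t)$, and

$$W_{k+1}=W_k-\sigma_kz^k,\quad\|W_k\|_1\asymp\sigma_k,\quad\|\tilde q_k\|_\infty\le C\sigma_k,\quad cr_k\le\|W_k\|_\infty\le\Delta r_k.\tag{8}$$

By Lemma 3.1(iii) and (6), for every sufficiently large constant $\Lambda$,

$$|W_k(t)|\le\beta\quad\Longrightarrow\quad|W_{k+1}(t)|^2\le(\beta-\delta\sigma_k)^2+\Lambda^2\sigma_k^2.\tag{9}$$

**LEMMA 3.4.** *Let $Q(W)=\langle(I+K_0)W,W\rangle$. If $\varepsilon_0$ is small enough, then $Q(W_{k+1})\le Q(W_k)-c\sigma_k^2$.*

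**PROOF.** On the segment from $w^k$ to $w^{k+1}$, the gradients of $J$ and $Q$ differ in $L_\infty$ by at most $\omega a_k$, where $\omega\to0$ as $\varepsilon_0\to0$. The segment has $L_1$ length at most $Ca_k$. Thus (4) yields $Q(w^{k+1})\le Q(w^k)-ca_k^2$. Since $Q(w^k)\le CR_ka_k$,

$$\Pi_k^2Q(W_{k+1})=(1-\gamma_k)^{-2}Q(w^{k+1})\le Q(w^k)-(c-CR_k)a_k^2.$$

By (7), $R_k\le C\varepsilon_0$, and the result follows. ∎

Let $\rho_k(t)=\min\{\rho\ge0:W_k(t)\in\rho P(t)\}$. This is the least total step length which could remove the error at time $t$. Explicitly,

$$\rho_k(t)=\frac1{\Pi_k}\max_i\frac{E_i^T(u^*(t)-u^k(t))}{b_i-E_i^Tu^*(t)}.\tag{10}$$

We have $\delta\rho_k\le|W_k|\le\Delta\rho_k$. Since $W_k=\sum_{i\ge k}\sigma_iz^i$ and $P(t)$ is convex,

$$\rho_j(t)-(r_j-r_k)\le\rho_k(t)\le r_k\qquad(j\le k).\tag{11}$$

## 4. The cubic rate

The first lemma shows that, once the large errors are confined to a small set, they control the error everywhere else.

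**LEMMA 4.1.** *Fix $\Lambda$ as in* (9)*. There are constants $\eta_0>0$ and $C_1\ge1$, depending also on $\Lambda$, with the following property. Let $|S|\le\eta_0$, let $|W_j|\le\beta_j$ outside $S$, and define $\beta_k\ge0$ by*

$$\beta_{k+1}^2=(\beta_k-\delta\sigma_k)^2+\Lambda^2\sigma_k^2\qquad(k\ge j).$$

*Suppose that numbers $\varphi_k\ge0$ satisfy*

$$\int_S|W_k|\le\varphi_k+|S|\beta_k,\qquad\varphi_{k+1}\ge\varphi_k-\eta_0\sigma_k\qquad(k\ge j).$$

*Then, for all $k\ge j$,*

$$\sigma_k+\beta_k\le C_1\max\{C_1\beta_j-(r_j-r_k),\ \varphi_k\}.\tag{12}$$

**PROOF.** By (9), $|W_k|\le\beta_k$ outside $S$. Hence (8) gives

$$\sigma_k\le C(\beta_k+\varphi_k).\tag{13}$$

Let $Q_k=Q(1_{S^c}W_k)$, so that $0\le Q_k\le C\beta_k^2$. The difference $Q(W_k)-Q_k$ consists of $\int_S|W_k|^2$ and a double integral, with bounded kernel, over the pairs having at least one member in $S$. In one iteration it changes by at most

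$$C\sigma_k\Big(\int_S|W_k|+|S|\,\|W_k\|_1+|S|\sigma_k\Big).$$

For small $\eta_0$, Lemma 3.4 therefore gives

$$Q_{k+1}\le Q_k-c\sigma_k^2+C\sigma_k(\varphi_k+|S|\beta_k).$$

Put $X_k=(\beta_k^2+N_1Q_k)^{1/2}$. Choose $N_1$ so large that $-N_1c\sigma_k^2$ absorbs the term $(\delta^2+\Lambda^2)\sigma_k^2$ in $\beta_{k+1}^2$. Then decrease $\eta_0$ so that $N_1C\eta_0\le\delta$. Since $X_k\asymp\beta_k$, there are constants $c_2,C_2$, independent of $\eta_0$, such that

$$X_{k+1}^2\le X_k^2-2c_2\sigma_k(2X_k-C_2\varphi_k).\tag{14}$$

If $X_k>C_2\varphi_k$, then (14) gives $X_{k+1}\le X_k-c_2\sigma_k$.

If $X_k\le C_2\varphi_k$, then $\sigma_k\le C\varphi_k$ by (13). Hence $X_{k+1}\le C\varphi_k$ by (14), and $\varphi_{k+1}\ge\varphi_k/2$ for small $\eta_0$. Thus $X_{k+1}\le C_3\varphi_{k+1}$, with $C_3$ independent of $\eta_0$.

Finally require $C_3\eta_0\le c_2$, so that $C_3\varphi_k-c_2\sigma_k\le C_3\varphi_{k+1}$. The two cases show by induction that

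$$X_k\le\max\{X_j-c_2(r_j-r_k),\ C_3\varphi_k\}.$$

Together with (13), this proves (12). ∎

**THEOREM 4.1.** *If a descent sequence does not converge geometrically, then $\sigma_k/r_k\to0$, and there is an index $j$ with $\|\rho_j\|_\infty=r_j$.*

**PROOF.** *Step 1.* All $r_k$ are positive, and $\liminf\sigma_k/r_k=0$, since otherwise $r_k$ decays geometrically. Given a small $\eta>0$, choose $j$ with $\sigma_j\le\eta^2r_j$. By (8), the set $S=\{|W_j|>\eta r_j\}$ has measure at most $C\eta$. Apply Lemma 4.1 with $\beta_j=\eta r_j$ and $\varphi_k=\Delta|S|r_k$. If $C_1\eta\le1$, then

$$C_1\eta r_j-(r_j-r_k)\le C_1\eta r_k.$$

Hence $\sigma_k\le C\eta r_k$ for all $k\ge j$. As $\eta$ is arbitrary, $\sigma_k/r_k\to0$.

*Step 2.* Fix $\varepsilon\in(0,\delta)$ with $\|W_k\|_\infty>\varepsilon r_k$ for all $k$. By Step 1, there is $k_1$ such that

$$(\varepsilon r_k-\delta\sigma_k)^2+\Lambda^2\sigma_k^2\le\varepsilon^2(r_k-\sigma_k)^2\qquad(k\ge k_1).$$

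By (9), once $|W_k(t)|\le\varepsilon r_k$ holds at an index $k\ge k_1$, it holds at all later indices.

For each $i>k_1$, choose $t_i$ with $|W_i(t_i)|>\varepsilon r_i$. We choose it outside a null set, so that all our pointwise relations hold at $t_i$, including $\rho_k(t_i)\le\|\rho_k\|_\infty$ for every $k$. Then $|W_k(t_i)|>\varepsilon r_k$ for $k_1\le k\le i$.

Pass to a diagonal subsequence along which $M(t_i)$ and $u^*(t_i)$ converge and, for each $k\ge k_1$,

$$W_k(t_i)/r_k\to y_k,\qquad\tilde q_k(t_i)/r_k\to\zeta_k,\qquad z^k(t_i)\to\bar z_k.$$

The sets $P(t_i)$ converge to a polytope $\bar P$ with the origin in its interior. We have $y_k\in\bar P$, $|y_k|\ge\varepsilon$ and $\zeta_k\to0$. Moreover, $\bar z_k$ maximizes $z\cdot(y_k+\zeta_k)$ over $\bar P$, and

$$y_{k+1}=y_k+\theta_k(y_k-\bar z_k),\qquad\theta_k=\sigma_k/r_{k+1}.\tag{15}$$

Here $\theta_k\to0$. Also $\sum\theta_k=\infty$, because $1+\theta_k=r_k/r_{k+1}$ and $r_k\to0$.

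*Step 3.* We show that $y_k$ converges, by a Lyapunov argument familiar from stochastic approximation (cf. [2]). The function

$$\chi(y)=\max_{z\in\bar P}z\cdot y-|y|^2$$

is continuous and nonnegative on $\bar P$. If $y\in\bar P$ and $\chi(y)=0$, then $y$ belongs to the face on which $z\cdot y$ is largest, and is the point of that face nearest the origin. Thus $\chi$ has a finite set $Z$ of zeros in $\bar P$. By (15),

$$|y_{k+1}|^2=|y_k|^2-2\theta_k(\chi(y_k)+o(1)),\qquad|y_{k+1}-y_k|\le2\Delta\theta_k.\tag{16}$$

If $|y_k|^2$ did not converge, it would cross upwards, infinitely often, a closed interval of positive length containing no value $|y|^2$ with $y\in Z$. But by (16) its increments tend to zero, and are eventually negative while it lies in that interval. So $|y_k|^2$ converges.

Suppose that $y_k$ has an accumulation point outside $Z$. Take a ball about this point on which $\chi$ is bounded away from zero. The sequence cannot remain in the ball, since $\sum\theta_k=\infty$. By (16), each late passage from near its centre to its exterior lowers $|y_k|^2$ by a fixed amount. This contradicts the convergence of $|y_k|^2$.

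All accumulation points therefore lie in the finite set $Z$. As the increments tend to zero, $y_k$ converges to some $\bar y$, and $|\bar y|\ge\varepsilon$.

*Step 4.* Let $F$ be the proper face of $\bar P$ on which $z\cdot\bar y$ is largest. Since $\bar P$ is a polytope and $y_k+\zeta_k\to\bar y$, there is $j$ such that $\bar z_k\in F$ for all $k\ge j$. By (15),

$$y_j=\sum_{k\ge j}(\sigma_k/r_j)\bar z_k\in F.$$

Thus $y_j$ lies on the boundary of $\bar P$, and $\rho_j(t_i)\to r_j$. Together with (11), this gives $\|\rho_j\|_\infty=r_j$. ∎

**THEOREM 4.2.** *Assume* (A1)–(A4)*. Every descent sequence with a piecewise analytic initial control satisfies*

$$J(u^k)-J(u^*)=O(k^{-3}),\qquad\|u^k-u^*\|_\infty=O(k^{-1}).$$

**PROOF.** If $u^k$ is piecewise analytic, the method of steps shows that its state, adjoint and gradient are too. For two vertices $v,v'$, the function $G(u^k)(t)\cdot(v-v')$ either vanishes identically or has finitely many zeros on each piece. Hence $v^k$ is a step function. By induction, every iterate is piecewise analytic.

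By (2), the equation $G(u^*)=0$ shows that $u^*$ is piecewise Lipschitz. By (10), so is each $\rho_k$.

We may suppose that convergence is not geometric. Take $j$ from Theorem 4.1. The supremum $r_j$ of $\rho_j$ is attained, at least as a one-sided limit, on one of its pieces. By (8) and (11),

$$r_k-r_{k+1}=\sigma_k\ge c\int_0^T(\rho_j-r_j+r_k)_+\,dt\ge c'r_k^2\qquad(k\ge j),$$

where $c'>0$ depends on the sequence. Thus $1/r_{k+1}\ge1/r_k+c'$, and $R_k\asymp r_k=O(1/k)$. The cost estimate follows from (7). ∎

## 5. Exact rates

**DEFINITION 5.1.** Fix $\Lambda$ as in (9). A time $t$ is *direct from $j$* if $\rho_{k+1}(t)=\rho_k(t)-\sigma_k$ for every $k\ge j$ which precedes the first index $l\ge j$, if there is one, with $|W_{l+1}(t)|\le\Lambda\sigma_l$.

**LEMMA 5.1.** *There is $\eta_1>0$, depending also on $\Lambda$, with the following property. Suppose that $W_j\ne0$, that $|S|\le\eta_1$, that almost every $t\in S$ is direct from $j$, and that $|W_j|\le\eta_1\|W_j\|_\infty$ outside $S$. Put*

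$$D=\|\rho_j\|_\infty-\rho_j,\qquad\Phi(r)=\int_0^T(r-D)_+\,dt.$$

*Then all $r_k$ are positive and, for all large $k$,*

$$r_k-r_{k+1}\asymp\Phi(r_k),\qquad\|u^k-u^*\|_\infty\asymp r_k,\qquad e_k\asymp\int_0^T(r_k-D)_+^2\,dt.\tag{17}$$

*In particular, if $|\{D<r\}|=\Theta(r^{1/p})$ as $r\to0$, for some $p>0$, then*

$$\|u^k-u^*\|_\infty=\Theta(k^{-p}),\qquad e_k=\Theta(k^{-2p-1}).\tag{18}$$

**PROOF.** Let $\varrho=\|\rho_j\|_\infty$ and $s_k=r_j-r_k$. Define $\beta_k$ as in Lemma 4.1, starting from $\beta_j=\eta_1\|W_j\|_\infty\le\eta_1\Delta\varrho$. Since $\beta_{l+1}\ge\Lambda\sigma_l$, Definition 5.1 and (9) show that, for each $t$ and $k\ge j$,

$$\rho_k(t)=\rho_j(t)-s_k\qquad\text{or}\qquad|W_k(t)|\le\beta_k.\tag{19}$$

For small $\eta_1$, Lemma 4.1 therefore applies with $\varphi_k=\Delta\int_S(\rho_j-s_k)_+$.

Take $C_1\eta_1\Delta<1$. If $s_k<\varrho$, both entries of the maximum in (12) are at most $C_1\eta_1\Delta(\varrho-s_k)$. For small $\eta_1$ this gives $\sigma_k\le(\varrho-s_k)/2$. By induction, $s_k<\varrho$ for all $k$. Since $s_k\to r_j\ge\varrho$, we obtain $r_j=\varrho$ and $r_k>0$. In particular, $\rho_j-s_k=r_k-D$.

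For large $k$ the first entry in (12) is negative, so $\beta_k\le C\Phi(r_k)$. By (11) and (19),

$$(r_k-D)_+\le\rho_k\le(r_k-D)_++C\Phi(r_k).$$

Taking $L_1$ and $L_2$ norms, and using (8), Lemma 3.1(i) and the Cauchy–Schwarz inequality, we obtain (17).

Under the last hypothesis, $\Phi(r)=\Theta(r^{1+1/p})$ and $\int(r-D)_+^2=\Theta(r^{2+1/p})$. Hence $r_{k+1}/r_k\to1$ and $r_{k+1}^{-1/p}-r_k^{-1/p}=\Theta(1)$. This proves (18). ∎

The hypothesis on $U$ and $M$ in the next theorem always holds for a scalar control.

**THEOREM 5.1.** *Assume* (A1)–(A3)*. Let $U$ be a product of intervals and let $M(t)$ be diagonal.*

(i) *Every descent sequence either converges geometrically or satisfies* (17)*, with $D$ formed from some fixed iterate $u^j$.*

(ii) *Suppose also that* (A4) *holds, that the delays are integer multiples of a number $h>0$, and that $u^0$ is piecewise analytic. Then either convergence is geometric or* (18) *holds with an integer $p\ge1$.*

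**PROOF.** Each $P(t)$ is a box. Consider one coordinate of $W_k(t)$. If its modulus exceeds $\|\tilde q_k\|_\infty+\Delta\sigma_k$, the corresponding coordinate of $z^k(t)$ is the endpoint of the same sign, and the step does not reverse that sign. Its contribution to the maximum (10) then decreases by exactly $\sigma_k$. Otherwise its next value has modulus at most $C\sigma_k$. Thus

$$\rho_k-\sigma_k\le\rho_{k+1}\le\max\{\rho_k-\sigma_k,\ C\sigma_k\}.$$

For large $\Lambda$, every time is therefore direct from every index.

Suppose that convergence is not geometric. By Theorem 4.1 and (8), there is $j$ with $\|W_j\|_1\le\eta_1^2\|W_j\|_\infty$. Lemma 5.1 applies with $S=\{|W_j|>\eta_1\|W_j\|_\infty\}$. This proves (i).

For (ii), cut $[0,T]$ at all points congruent modulo $h$ to $0$, to $T$, or to a break point of the initial functions. Eliminate $u^*$ by means of $G(u^*)=0$. The optimal state and adjoint on the translates of any one piece by multiples of $h$ then solve a finite analytic system of ordinary differential equations. Hence $u^*$ is piecewise analytic.

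By (10) and the proof of Theorem 4.2, $D$ is piecewise analytic. Its essential infimum is zero. It vanishes on no interval, since otherwise (17) would give geometric convergence. Thus it has finitely many one-sided zeros, each of finite order. If $p$ is the largest order, then $|\{D<r\}|=\Theta(r^{1/p})$, and (18) follows. ∎

We now return to an arbitrary polytope, weight and set of delays.

**THEOREM 5.2.** *Assume* (A1)–(A3)*, and fix $\alpha$ in* (4)*.*

(i) *For every real $p>0$ there is a piecewise continuous $u^0\in\mathcal U$ such that every descent sequence starting from $u^0$ satisfies* (18)*.*

(ii) *If* (A4) *holds, there is a piecewise linear control such that every descent sequence starting from it satisfies*

$$e_k=\Theta(k^{-3}),\qquad\|u^k-u^*\|_\infty=\Theta(k^{-1}).$$

*This remains true after adding to that control any function with sufficiently small supremum norm and Lipschitz constant.*

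**PROOF.** *Step 1: a cone of direct errors.* At a boundary point of $P(0)$ nearest the origin, $P(0)$ has only one supporting hyperplane. That point therefore lies in the relative interior of a facet.

Let $F(t)$ be the corresponding facet of $P(t)$, let $n(t)$ be its unit outer normal, and let $d(t)n(t)$ be the point of its hyperplane nearest the origin. Write $y^\perp$ for the component of $y$ orthogonal to $n(t)$. The functions $M$ and $u^*$ are continuous near $0$. Hence there are $\delta_1,\ell_0>0$ and $\kappa\in(0,1)$, with $\kappa\Delta\le\delta_1/2$, such that for $t\in[0,\ell_0]$:

* $F(t)-d(t)n(t)$ contains the ball of radius $\delta_1$ about the origin in the orthogonal complement of $n(t)$;
* if $y\ne0$ and $|y^\perp|\le3\kappa\,y\cdot n(t)$, every maximizer of $z\cdot y$ over $P(t)$ lies in $F(t)$.

Let $\mathcal C(t)=\{y:|y^\perp|\le\kappa\,y\cdot n(t)\}$. Every ray in this cone meets $F(t)$. Thus $\rho_k=W_k\cdot n/d$ whenever $W_k(t)\in\mathcal C(t)$.

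Suppose that $W_k(t)\in\mathcal C(t)$ and that $\nu=W_k(t)\cdot n(t)>C_4\sigma_k$, where $C_4$ is a large constant. By (8) and the second property, $z^k(t)\in F(t)$. Therefore

$$W_{k+1}\cdot n=\nu-d\sigma_k>0.$$

Moreover, $(z^k)^\perp$ maximizes the scalar product with $(W_k+\tilde q_k)^\perp$ over $F-dn$. The argument giving (9), applied in the orthogonal complement of $n$, yields

$$|W_{k+1}^\perp|^2\le(\kappa\nu-\delta_1\sigma_k)^2+C\sigma_k^2\le\kappa^2(\nu-d\sigma_k)^2.$$

The last inequality holds for large $C_4$, since $\delta_1-\kappa d\ge\delta_1/2$. Thus $W_{k+1}(t)\in\mathcal C(t)$ and $\rho_{k+1}=\rho_k-\sigma_k$.

If instead $W_k(t)\in\mathcal C(t)$ and $\nu\le C_4\sigma_k$, then $|W_{k+1}(t)|\le\Lambda\sigma_k$ for a large $\Lambda$. Fix this $\Lambda$. We have shown that every $t\le\ell_0$ with $W_j(t)\in\mathcal C(t)$ is direct from $j$.

*Step 2: proof of* (i). Put $\xi=dM^{-1/2}n$, take $0<\ell\le\min\{\ell_0,\eta_1\}$, and let

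$$u^0(t)=u^*(t)+\varepsilon\,(1-(t/\ell)^p)_+\,\xi(t).\tag{20}$$

For small $\varepsilon$ this control is admissible, and we may take $k_0=0$. Lemma 5.1 applies with $j=0$ and $S=[0,\ell]$. Since $D(t)=\varepsilon\min\{1,(t/\ell)^p\}$, we obtain (18).

*Step 3: proof of* (ii). Fix a small $\varepsilon$, and then take $\ell$ much smaller than $\varepsilon$. On $[0,\ell]$, let

$$u^0(t)=u^*(0)+\varepsilon(1-t/\ell)\xi(0).$$

Elsewhere let $u^0$ be a step function within $\ell$ of $u^*$. By (A4), $M$ and $u^*$ are Lipschitz near $0$. Hence

$$W_0(t)=\varepsilon(1-t/\ell)_+\,d(t)n(t)+\text{an error of size at most }C\ell.$$

For small $\ell/\varepsilon$, the set $S=\{|W_0|>\eta_1\|W_0\|_\infty\}$ lies in $[0,\ell]$, and $W_0(t)\in\mathcal C(t)$ on $S\cup[0,\ell/2]$. So Lemma 5.1 applies with $j=0$.

On $[0,\ell/2]$, $\rho_0$ is given by the term of (10) belonging to our facet. It is Lipschitz there, with derivative between $-2\varepsilon/\ell$ and $-\varepsilon/(2\ell)$. Also $\rho_0(0)>7\varepsilon/8$, while $\rho_0<3\varepsilon/4$ beyond $\ell/2$. Hence $|\{D<r\}|=\Theta(r)$, and (18) holds with $p=1$. All these estimates survive a sufficiently small Lipschitz perturbation. ∎

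**REMARK 5.1.** Letting $p\to0$ in (i) shows that the exponent 1 in Corollary 3.1 cannot be raised without regularity of $u^0$. For the problems of Theorem 5.1(ii), the control (20) is piecewise analytic when $p$ is an integer, so every order listed there occurs. Geometric convergence also occurs, for example for $J=\int u^2$ and $U=[-1,1]$ with constant $u^0$. We do not determine which alternative holds for an arbitrary given initial control.

## 6. An algorithm

Theorem 5.2 shows that no rule satisfying (4) converges geometrically from every initial control. We now keep the directions (3) and place a lower bound on the step. The cost may then increase at individual iterations.

Inequality (5) has the form used by Goffin [6] for subgradient methods. That other step rules can outperform line search in conditional gradient methods is known in different settings [13]. The algorithm below needs no problem constants as input.

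**ALGORITHM 6.1.**

*Step 0.* Select $u\in\mathcal U$ and set $\theta=1$.

*Step 1.* If $G(u)=0$, stop. Otherwise, starting from $u$, perform $\lceil\theta^{-2}\rceil$ iterations (3) with

$$\gamma_k=\min\{1,\ \max\{\hat\gamma_k,\ \theta\|G(u^k)\|_\infty\}\},$$

where $\hat\gamma_k$ is the exact or Armijo step. Call the result $u'$.

*Step 2.* If $\|G(u')\|_\infty\le\frac12\|G(u)\|_\infty$, set $u=u'$. Otherwise halve $\theta$. Go to Step 1.

**THEOREM 6.1.** *Assume* (A1)–(A3)*. There is a constant $C$, independent of the initial control, such that for every $\varepsilon\in(0,1)$, Algorithm 6.1 reaches $\|u-u^*\|_\infty\le\varepsilon$ after at most $C(1+\log(1/\varepsilon))$ iterations* (3)*.*

**PROOF.** Suppose that $\theta$ is small. If $\gamma_k=\hat\gamma_k$, use Lemma 3.3 without the last term of (5). Otherwise $\gamma_k=\theta\|G(u^k)\|_\infty\le C\theta R_k$, and that term is at most $\delta\gamma_kR_k$. In both cases $\gamma_k\ge c\theta R_k$ by Lemma 3.1(ii), and so

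$$V_{k+1}^2\le V_k^2-\delta\gamma_kR_k\le(1-c\theta)V_k^2.$$

Since $V_k\asymp\|G(u^k)\|_\infty$, Step 1 gives

$$\|G(u')\|_\infty\le Ce^{-c/\theta}\|G(u)\|_\infty.$$

The test in Step 2 therefore succeeds whenever $\theta$ is below a constant independent of $u$. Hence the number of failed tests and the length of each execution of Step 1 are uniformly bounded. Each successful test at least halves $\|G(u)\|_\infty$, and Lemma 3.1(ii) completes the proof. ∎

## 7. An illustrative example

The example of [12], taken from Banks and Burns [1], is to minimize

$$\tfrac32x(3)^2+\tfrac12\int_0^3u(t)^2\,dt$$

subject to $\dot x(t)=x(t-1)+u(t)$, with $x=1$ on $[-1,0]$ and $|u|\le3$. We omit the terminal constraints added in [12], which are reported there not to change the solution. The optimal control is piecewise polynomial with values in $[-1.97,-0.56]$, and the optimal cost is about $1.7338$.

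Assumptions (A1)–(A4) hold, the control is scalar, and there is one delay. By Theorem 5.1, from any step function the exact or Armijo line search converges either geometrically or with cost error of exact order $k^{-(2p+1)}$, where $p$ is a positive integer. For small $\varepsilon$ and $\ell$, the control (20) is

$$u^0(t)=u^*(t)+\varepsilon(1-(t/\ell)^p)_+\,(3+u^*(t)),$$

and it produces this order for any prescribed $p$. Algorithm 6.1 converges geometrically from all these controls.

The costs in Table 7.1 of [12] give the following values.

| $k$ | 10 | 20 | 30 | 40 | 50 | 60 | 70 |
|---|---|---|---|---|---|---|---|
| $10^4e_k$ | 66 | 38 | 12 | 4 | 3 | 1 | 1 |
| $k^3e_k$ | 7 | 30 | 32 | 26 | 38 | 22 | 34 |

From $k=20$ on, the last row is roughly constant. This agreement is suggestive only. The costs were printed to four decimals, a terminal constraint was often $\varepsilon$-active in that run, and the second run reported in [12] decays more slowly.
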